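\documentclass[preprint,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bp}{\bm{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\journal{ }

\begin{document}

\begin{frontmatter}
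\title{Exact Smooth Adaptability Constants for Blind Deconvolution via Bregman Proximal DCAs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind deconvolution estimates a filter and a signal from their convolution.
The Bregman proximal difference-of-convex (DC) algorithm, BPDCA, solves it with a step size limited by an $L$-smooth adaptable ($L$-smad) constant.
Takahashi, Tanaka, and Ikeda gave a sufficient value of this constant, which grows with the dimension of the signal.
In this paper, we determine the smallest value over all DC decompositions, for every instance.
It equals $\max\{\beta,\sigma\}$, where $\beta$ is the squared norm of the bilinear convolution map and $\sigma$ is the spectral norm of the back-projected data.
Its reciprocal is the exact step-size threshold of BPDCA: below it the iterates converge for every coercive semialgebraic regularizer, and above it they cycle for some such regularizer.
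For the original decomposition, we determine the constant up to a sharp factor $3/2$.
We also prove convergence, with and without extrapolation, for a class of scale-invariant objectives whose level sets are unbounded.
For normalized images of the size used by Takahashi et al., the guaranteed step size increases by a factor above $10^6$.
\end{abstract}

\begin{keyword}
Blind deconvolution \sep DC optimization \sep relative smoothness \sep quartic forms
\end{keyword}
\end{frontmatter}

\section{Introduction}
A filter $\bm{f}\in\R^m$ acts on a signal $\bm{g}\in\R^m$ by circular convolution, and only the output
\begin{align*}
\tilde{\by}=\bm{f}*\bm{g}
\end{align*}
is observed.
Blind deconvolution asks for the two factors.
In the subspace model~\cite{ahmed14}, they have the form $\bm{f}=\tilde{\bm{B}}\bh^\circ$ and $\bm{g}=\tilde{\bm{A}}\bx^\circ$ with given matrices $\tilde{\bm{B}}\in\R^{m\times d_1}$ and $\tilde{\bm{A}}\in\R^{m\times d_2}$.
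Let $\bm{F}$ be the unitary matrix of the one- or two-dimensional discrete Fourier transform, and put $\bm{B}=\bm{F}\tilde{\bm{B}}$, $\overline{\bm{A}}=\bm{F}\tilde{\bm{A}}$, and $\by=\bm{F}\tilde{\by}/\sqrt{m}$.
Then $\by=\cA(\bh^\circ,\bx^\circ)$ for the bilinear map $\cA(\bh,\bx):=\bm{Bh}\odot\overline{\bm{Ax}}$, where $\odot$ is the entrywise product.
With $\bz=(\bh,\bx)$ and $d=d_1+d_2$, we study the problem
\begin{align}\label{prob}
\min_{\bz\in\R^d}\quad\Psi(\bz):=F(\bz)+G(\bz),\qquad F(\bz):=\frac12\|\cA(\bz)-\by\|^2.
\end{align}
The regularizer $G:\R^d\to(-\infty,+\infty]$ may be non-smooth, and it includes the indicator function of any constraint.

The gradient of $F$ is not globally Lipschitz continuous.
Bregman proximal methods~\cite{bolte18,tfm22} instead compare the curvature of $F$ with that of a kernel such as
\begin{align*}
H_{c_1,c_2}(\bz):=\frac{c_1}{4}\|\bz\|^4+\frac{c_2}{2}\|\bz\|^2.
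\end{align*}
Takahashi, Tanaka, and Ikeda~\cite{tti23} wrote $F$ as a difference of convex (DC) functions $\hat F_1-\hat F_2$, in order to use the Bregman proximal DC algorithm (BPDCA) and its extrapolated version (BPDCAe)~\cite{tfm22}.
Their main theorem~\cite[Theorem 1]{tti23} states that $LH_{1,1}-\hat F_1$ is convex whenever
\begin{align}\label{eq:L0}
L\ge L_0:=\sum_{j=1}^m\left(3\|\bm{b}_j\|^4+3\|\bm{a}_j\|^4+\|\bm{b}_j\|^2\|\bm{a}_j\|^2+|y_j|^2\|\bm{b}_j\|^2+\|\bm{a}_j\|^2\right),
\end{align}
where $\bm{b}_j^{\Hs}$ and $\bm{a}_j^{\Hs}$ are the rows of $\bm{B}$ and $\bm{A}$.
This permits step sizes below $1/L_0$, which is less than $1/d_2$ when $\tilde{\bm{A}}$ has orthonormal columns.

We know of no later improvement of~\eqref{eq:L0}, and the closest results for related problems are also sufficient conditions.
For matrix factorization, Mukkamala and Ochs~\cite{mo19} use $c_1=3$.
They keep this value for the fixed kernel in~\cite{mo26}, where they also construct kernels that vary with the iterate.
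For $\ell(\bm{X}\bm{X}^{\Ts})$ with $\ell$ convex and $\nabla\ell$ $1$-Lipschitz, Dragomir, d'Aspremont, and Bolte~\cite{dab21} require $c_1\ge6$, as does the recent work~\cite{bs26}.
Dragomir and Nesterov~\cite{dn23} control convex quartic forms through their values on the unit sphere.
We take the same viewpoint, although the quartic part of $F$ is not convex.

In this paper, we give a necessary and sufficient condition.
Define
\begin{align}\label{eq:constants}
\beta:=\max_{\|\bh\|=\|\bx\|=1}\|\cA(\bh,\bx)\|^2,\qquad
\sigma:=\max_{\|\bh\|=\|\bx\|=1}\langle\by,\cA(\bh,\bx)\rangle=\|\re(\bm{B}^{\Hs}\diag(\by)\bm{A})\|.
\end{align}
We show that some DC decomposition $F=F_1-F_2$ makes $H_{c_1,c_2}-F_1$ convex if and only if $c_1\ge\beta$ and $c_2\ge\sigma$ (Theorem~\ref{thm:exact}).
Hence the best constant for $H_{1,1}$ is
\begin{align*}
L^*:=\max\{\beta,\sigma\}.
\end{align*}
The argument applies to any bilinear map, and it also lowers the coefficients $3$ and $6$ above to $1$ and $4$.
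For the decomposition of~\cite{tti23}, we find the best constant up to a factor $3/2$ (Theorem~\ref{thm:original}).
We then prove that $1/L^*$ is the threshold for the convergence of BPDCA with general regularizers (Theorems~\ref{thm:convergence} and~\ref{thm:cycle}).
The convergence theorems in~\cite{bolte18,mo19,mo26,tfm22} assume bounded iterates or bounded level sets, whereas ours also covers a class of scale-invariant objectives.

Section~2 gives the decompositions, the constants, and the stability analysis.
Section~3 evaluates the gain for image deblurring, and Section~4 lists the remaining questions.

\paragraph*{Notation}
We treat $\mathbb{C}^m$ as a real Euclidean space with $\langle\bp,\bm{q}\rangle=\re(\bp^{\Hs}\bm{q})$.
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\bm{A}\|_{2\to4}$ is the maximum of $\|\bm{Ax}\|_4$ over real unit vectors.
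A direction is split as $\bw=(\bu,\bv)\in\R^{d_1}\times\R^{d_2}$, and $\nabla^2F(\bz)[\bw]:=\langle\bw,\nabla^2F(\bz)\bw\rangle$.
A quartic form is a homogeneous polynomial of degree four.
We write $\partial$ for the limiting subdifferential and call $\bz$ stationary if $\bm{0}\in\partial\Psi(\bz)$.
The data $\by\in\mathbb{C}^m$ are arbitrary, so noise is allowed.

\section{Proposed Method}
\subsection{DC Decomposition}
A DC decomposition of $F$ is a pair of convex $\mathcal{C}^1$ functions $F_1,F_2$ on $\R^d$ with $F=F_1-F_2$.
The one in~\cite{tti23} is given by $\hat F_2=\hat F_1-F$ and
\begin{align}\label{eq:old-dc}
\hat F_1(\bz)=\frac14\sum_{j=1}^m\left(|\bm{b}_j^{\Hs}\bh|^2+|\bm{a}_j^{\Hs}\bx|^2\right)^2+\frac12\left(\|\by\odot\bm{Bh}\|^2+\|\bm{Ax}\|^2+\|\by\|^2\right).
\end{align}
We reverse the order of construction and choose the kernel first.
If $H+F$ and $H-F$ are convex for a $\mathcal{C}^1$ function $H$, then
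\begin{align}\label{eq:new-dc}
F_1=\frac12(H+F),\qquad F_2=\frac12(H-F)
\end{align}
is a DC decomposition, and $H-F_1=F_2$ is convex.
Thus, the task is to bound the curvature of $F$ itself.

\subsection{Bregman Proximal DC Algorithms}
Since constraints are part of $G$, we only need kernels that are finite on $\R^d$.

\begin{definition}[Bregman distance and $L$-smad~\cite{bolte18}]
Let $H$ and $E$ be $\mathcal{C}^1$ functions on $\R^d$, with $H$ convex.
The Bregman distance of $H$ is $D_H(\bz',\bz):=H(\bz')-H(\bz)-\langle\nabla H(\bz),\bz'-\bz\rangle$.
For $L\ge0$, we call $(E,H)$ $L$-smooth adaptable ($L$-smad) when both $LH-E$ and $LH+E$ are convex.
\end{definition}

For $H=H_{c_1,c_2}$, direct expansion gives
\begin{align}
\nabla^2H(\bz)[\bw]&=c_1\left(\|\bz\|^2\|\bw\|^2+2\langle\bz,\bw\rangle^2\right)+c_2\|\bw\|^2,\label{eq:hess}\\
D_H(\bz',\bz)&=\frac12\left(c_1\|\bz\|^2+c_2\right)\|\bz'-\bz\|^2+\frac{c_1}{4}\left(\|\bz'\|^2-\|\bz\|^2\right)^2.\label{eq:dist}
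\end{align}

\begin{algorithm}[H]
\caption{BPDCA(e)~\cite{tfm22} for problem~\eqref{prob}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $H=H_{c_1,c_2}$ with $c_1,c_2>0$, $\bz^{-1}=\bz^0\in\dom G$, $\lambda>0$, and $\rho\in[0,1)$.
\For{$k=0,1,2,\ldots$}
\State Choose $\gamma_k\in[0,1]$ so that $\bw^k=\bz^k+\gamma_k(\bz^k-\bz^{k-1})$ satisfies
\begin{align}\label{eq:restart}
D_H(\bz^k,\bw^k)\le\rho D_H(\bz^{k-1},\bz^k).
\end{align}
\State Choose
\begin{align}\label{eq:sub}
\bz^{k+1}\in\argmin_{\bz\in\R^d}\Big\{\langle\nabla F_1(\bw^k)-\nabla F_2(\bz^k),\bz\rangle+G(\bz)+\frac1\lambda D_H(\bz,\bw^k)\Big\}.
\end{align}
\EndFor
\end{algorithmic}
\end{algorithm}

BPDCA is the case $\gamma_k\equiv0$, in which the iterates do not depend on the decomposition.
We refer to the general case as BPDCAe; it includes the restart rules of~\cite{tfm22,tti23}.
The kernel $H_{L,L}$ with step size $\lambda$ gives the same iteration as $H_{1,1}$ with step size $\lambda/L$.
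Using two coefficients does not affect the closed-form steps of~\cite{bolte18,tti23}.
For example, let $G=\theta_1\|\bh\|_1+\theta_2\|\bx\|_1$, and obtain $\bp$ by soft-thresholding the two blocks of $\nabla H(\bw^k)-\lambda(\nabla F_1(\bw^k)-\nabla F_2(\bz^k))$ at the levels $\lambda\theta_1$ and $\lambda\theta_2$.
Then $\bz^{k+1}=t\bp$, where $t>0$ solves $c_1\|\bp\|^2t^3+c_2t=1$.

Our constants come from the next lemma.
It uses the classical polarization identity to bound a Hessian as a whole, which avoids the loss from estimating its terms separately.

\begin{lemma}\label{lem:quartic}
Let $P$ be a quartic form with $0\le P(\bz)\le\frac M4\|\bz\|^4$ on $\R^d$.
Then, for all $\bz,\bw\in\R^d$,
\begin{align*}
-M\|\bz\|^2\|\bw\|^2\le\nabla^2P(\bz)[\bw]\le2M\left(\|\bz\|^2\|\bw\|^2+\langle\bz,\bw\rangle^2\right).
\end{align*}
If $P=\frac14\sum_jq_j^2$ with positive semidefinite quadratic forms $q_j$, then $2M$ can be replaced by $\frac32M$.
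\end{lemma}
\begin{proof}
Every expression is homogeneous of degree two in each of $\bz$ and $\bw$, so we may take unit vectors.
Put $T=\nabla^2P(\bz)[\bw]$ and $s=\langle\bz,\bw\rangle$.
In the Taylor expansions of $P(\bz\pm\bw)$, the odd terms have opposite signs and the fourth-order term is $P(\bw)$.
Hence
\begin{align}\label{eq:polar}
T+2P(\bz)+2P(\bw)=P(\bz+\bw)+P(\bz-\bw).
\end{align}
Since $\|\bz+\bw\|^4+\|\bz-\bw\|^4=8(1+s^2)$, the right-hand side lies in $[0,2M(1+s^2)]$.
Together with $0\le2P(\bz)+2P(\bw)\le M$, this gives both bounds.

For the last claim, let $q_j(\cdot,\cdot)$ be the symmetric bilinear form of $q_j$.
By the Cauchy--Schwarz inequality,
\begin{align*}
T=\sum_j\left(q_j(\bz)q_j(\bw)+2q_j(\bz,\bw)^2\right)\le3\sum_jq_j(\bz)q_j(\bw)\le6P(\bz)+6P(\bw).
\end{align*}
Then~\eqref{eq:polar} yields $\frac43T\le2M(1+s^2)$.
\end{proof}

We can now describe all admissible kernels $H_{c_1,c_2}$.

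\begin{theorem}\label{thm:exact}
Let $H=H_{c_1,c_2}$ with $c_1,c_2\ge0$.
For any $\bm{A}$, $\bm{B}$, and $\by$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $c_1\ge\beta$ and $c_2\ge\sigma$.
\item[\rm(ii)] $(F,H)$ is $1$-smad.
\item[\rm(iii)] $(F_1,H)$ is $1$-smad for some DC decomposition $F=F_1-F_2$.
\item[\rm(iv)] $H-F$ is convex.
\end{enumerate}
When they hold,~\eqref{eq:new-dc} is a decomposition as in {\rm(iii)}.
\end{theorem}
\begin{proof}
Let $P(\bz)=\frac12\|\cA(\bz)\|^2$, so that
\begin{align}\label{eq:hessF}
\nabla^2F(\bz)[\bw]=\nabla^2P(\bz)[\bw]-2\langle\by,\cA(\bu,\bv)\rangle.
\end{align}
We have $0\le P(\bz)\le\frac\beta2\|\bh\|^2\|\bx\|^2\le\frac\beta8\|\bz\|^4$, so Lemma~\ref{lem:quartic} applies with $M=\beta/2$.
Moreover, $2|\langle\by,\cA(\bu,\bv)\rangle|\le2\sigma\|\bu\|\|\bv\|\le\sigma\|\bw\|^2$.
Therefore,
\begin{align*}
\left|\nabla^2F(\bz)[\bw]\right|\le\beta\left(\|\bz\|^2\|\bw\|^2+\langle\bz,\bw\rangle^2\right)+\sigma\|\bw\|^2.
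\end{align*}
By~\eqref{eq:hess}, (i) implies (ii).
The decomposition~\eqref{eq:new-dc} shows that (ii) implies (iii), and the identity $H-F=(H-F_1)+F_2$ shows that (iii) implies (iv).

Assume (iv).
Let $(\bh,\bx)$ attain $\sigma$ in~\eqref{eq:constants}.
Comparing~\eqref{eq:hess} and~\eqref{eq:hessF} at $\bz=\bm{0}$ in the direction $(\bh,-\bx)$ gives $2c_2\ge2\sigma$.
Next, let $(\bh,\bx)$ attain $\beta$, and take $\bz=(t\bh,\bm{0})$ and $\bw=(\bm{0},\bx)$.
Since $F(\bz+s\bw)=\frac12\|st\cA(\bh,\bx)-\by\|^2$, we have $\nabla^2F(\bz)[\bw]=\beta t^2$.
Thus $c_1t^2+c_2\ge\beta t^2$ for all $t$, which forces $c_1\ge\beta$.
\end{proof}

\begin{corollary}\label{cor:best}
The least $L$ for which $LH_{1,1}-F_1$ is convex for some DC decomposition of $F$ is $L^*=\max\{\beta,\sigma\}$.
Moreover, $L_0\ge7\beta+2\sigma$ for every instance.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:exact} with $c_1=c_2=L$.
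The $j$th term of~\eqref{eq:L0} is at least $7\|\bm{b}_j\|^2\|\bm{a}_j\|^2+2|y_j|\|\bm{b}_j\|\|\bm{a}_j\|$.
On the other hand, $\beta\le\sum_j\|\bm{b}_j\|^2\|\bm{a}_j\|^2$ and $\sigma\le\sum_j|y_j|\|\bm{b}_j\|\|\bm{a}_j\|$.
\end{proof}

Other radial kernels, polynomial or not, can gain at most a factor of three.

\begin{corollary}\label{cor:radial}
Let $K(\bz)=\phi(\|\bz\|)$ be a convex $\mathcal{C}^1$ function on $\R^d$ such that $K-F$ is convex.
Then $3K-H_{\beta,\sigma}$ is convex, that is, $D_K\ge\frac13D_{H_{\beta,\sigma}}$.
\end{corollary}
\begin{proof}
For unit vectors $\bh$ and $\bx$, restrict $K-F$ to the line $t(\bh,\bx)/\sqrt2$.
It follows that
\begin{align*}
\phi(|t|)-\frac{t^4}{8}\|\cA(\bh,\bx)\|^2+\frac{t^2}{2}\langle\by,\cA(\bh,\bx)\rangle
\end{align*}
is convex in $t$.
Take a pair attaining $\beta$, with the sign of $\bx$ chosen so that the last term is nonpositive.
Then $\phi(|t|)-\beta t^4/8$ is convex.
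A pair with $\langle\by,\cA(\bh,\bx)\rangle=-\sigma$ shows that $\phi(|t|)-\sigma t^2/2$ is convex.
Adding twice the first function to the second, we see that $3\phi(|t|)-\beta t^4/4-\sigma t^2/2$ is convex.
Being even, it is nondecreasing on $[0,\infty)$, so its composition with the norm is convex.
\end{proof}

The iterates of BPDCAe depend on the decomposition, so one may wish to keep~\eqref{eq:old-dc}.
The next theorem replaces~\eqref{eq:L0} without changing the decomposition or the kernel.

\begin{theorem}\label{thm:original}
Let $\hat L$ be the least $L$ for which $LH_{1,1}-\hat F_1$ is convex, and put
\begin{align*}
\nu&:=\max\left\{\|\bm{B}\|_{2\to4}^4,\ \|\bm{A}\|_{2\to4}^4\right\},\\
\kappa&:=\max\left\{\|\re(\bm{B}^{\Hs}\diag(\by\odot\overline{\by})\bm{B})\|,\ \|\re(\bm{A}^{\Hs}\bm{A})\|\right\}.
\end{align*}
Then
\begin{align*}
\max\{\nu,\kappa\}\le\hat L\le\max\left\{\tfrac32\nu,\kappa\right\},
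\end{align*}
and the factor $3/2$ cannot be lowered.
In particular, $\hat L=\kappa$ whenever $\kappa\ge\frac32\nu$.
\end{theorem}
\begin{proof}
Let $q_j(\bz)=|\bm{b}_j^{\Hs}\bh|^2+|\bm{a}_j^{\Hs}\bx|^2$.
The triangle inequality in $\R^m$ gives
\begin{align*}
\Big(\sum_jq_j(\bz)^2\Big)^{1/2}\le\|\bm{Bh}\|_4^2+\|\bm{Ax}\|_4^2\le\sqrt\nu\,\|\bz\|^2,
\end{align*}
with equality at some unit vector $\bar{\bz}$ supported on one block.
The quadratic part of $\hat F_1$ has a constant Hessian whose largest eigenvalue is $\kappa$.
By the last claim of Lemma~\ref{lem:quartic} with $M=\nu$, the function $H_{3\nu/2,\kappa}-\hat F_1$ is convex.
This proves the upper bound.

Conversely, let $LH_{1,1}-\hat F_1$ be convex.
Its Hessian at the origin gives $L\ge\kappa$.
Its value at $t\bar{\bz}$ is $(L-\nu)t^4/4+O(t^2)$ as $t\to\infty$, which gives $L\ge\nu$.

For sharpness, let $m=4$, $\by=\bm{0}$, and $\tilde{\bm{B}}=\frac12(1,1,1,1)^{\Ts}$, and let $\tilde{\bm{A}}$ have the columns $\frac12(1,1,1,1)^{\Ts}$ and $\frac12(1,-1,1,-1)^{\Ts}$.
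Then $\nu=\kappa=1$ and
\begin{align*}
\hat F_1(h,x_1,x_2)=\tfrac14(h^2+x_1^2)^2+\tfrac14x_2^4+\tfrac12(x_1^2+x_2^2).
\end{align*}
At $\bz=(0,t,t)$ in the direction $(0,1,-1)$, the second derivatives of $\hat F_1$ and $H_{1,1}$ are $6t^2+2$ and $4t^2+2$.
Hence $\hat L=3/2$.
\end{proof}

The sufficiency in Theorem~\ref{thm:exact} extends to other data terms, such as the Huber loss, with the same constants.

\begin{proposition}\label{prop:loss}
Let $\ell:\mathbb{C}^m\to\R$ be convex with a $1$-Lipschitz gradient, and define $\sigma$ with $\by=-\nabla\ell(\bm{0})$.
Then $(\ell\circ\cA,H_{\beta,\sigma})$ is $1$-smad.
\end{proposition}
\begin{proof}
Mollification preserves the assumptions, the mollified functions and their gradients converge pointwise, and convexity passes to pointwise limits.
We may therefore assume that $\ell$ is $\mathcal{C}^2$.
For fixed $\bz$, we then have $\nabla\ell(\cA(\bz))=-\by+\bm{S}\cA(\bz)$ with a real-linear self-adjoint operator $\bm{0}\preceq\bm{S}\preceq\bm{I}$.
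Put $\bm{e}=\cA(\bu,\bx)+\cA(\bh,\bv)$ and $\bp=\cA(\bz)+\cA(\bw)$, so that $\cA(\bz\pm\bw)=\bp\pm\bm{e}$.
Then $\nabla^2(\ell\circ\cA)(\bz)[\bw]=T-2\langle\by,\cA(\bw)\rangle$, where
\begin{align*}
T=\nabla^2\ell(\cA(\bz))[\bm{e}]+2\langle\bm{S}\cA(\bz),\cA(\bw)\rangle.
\end{align*}
If $\bz=\bm{0}$, then $T=0$.
Otherwise, scale $\bw$ so that $\|\bw\|=\|\bz\|$.
Using $2\langle\bm{S}\cA(\bz),\cA(\bw)\rangle\le\langle\bm{S}\bp,\bp\rangle$ and $\|\cA(\cdot)\|^2\le\frac\beta4\|\cdot\|^4$, we get
\begin{align*}
T\le\|\bm{e}\|^2+\|\bp\|^2=\tfrac12\|\cA(\bz+\bw)\|^2+\tfrac12\|\cA(\bz-\bw)\|^2\le\beta\left(\|\bz\|^2\|\bw\|^2+\langle\bz,\bw\rangle^2\right).
\end{align*}
Also, $T\ge-2\|\cA(\bz)\|\|\cA(\bw)\|\ge-\frac\beta2\|\bz\|^2\|\bw\|^2$.
The claim follows from $2|\langle\by,\cA(\bw)\rangle|\le\sigma\|\bw\|^2$ and~\eqref{eq:hess}.
\end{proof}

\begin{remark}
The bounds on $T$ hold for any homogeneous quadratic map with $\|\cA(\bz)\|^2\le\frac\beta4\|\bz\|^4$, with $\bm{e}$ its derivative in the direction $\bw$.
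In the Frobenius norm, one can take $\beta=1$ for the matrix product and $\beta=4$ for $\bm{X}\mapsto\bm{X}\bm{X}^{\Ts}$.
These are the improvements of~\cite{mo19,dab21} mentioned in Section~1.
\end{remark}

\subsection{Stability Analysis}
We now show that the condition of Theorem~\ref{thm:exact} governs the behavior of the iterates.
One difficulty is that $F(t\bh,\bx/t)=F(\bh,\bx)$ for all $t>0$.
If $G$ has the same invariance, the level-boundedness required in~\cite[Assumption 4]{tfm22} fails.
Josz~\cite{josz23} treats non-coercive objectives for the gradient method by assuming bounded continuous-time trajectories and taking sufficiently small steps.
Here the growth of the kernel compensates for the rescaling, so the step size need not be reduced.

We use the non-smooth \L ojasiewicz inequality in the following form, which is the semialgebraic case of~\cite[Section 4]{bdls07}.
Let $\Psi$ be proper, lower semicontinuous, and semialgebraic, let $U$ be bounded, and let $v\in\R$.
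Then there are $\eta,M>0$ and $\tau\in[1/2,1)$ such that
\begin{align}\label{eq:KL}
(\Psi(\bz)-v)^\tau\le M\|\bm{\xi}\|\quad\text{whenever }\bz\in U,\ v<\Psi(\bz)<v+\eta,\ \bm{\xi}\in\partial\Psi(\bz).
\end{align}

\begin{theorem}\label{thm:convergence}
Let $G$ be proper, lower semicontinuous, semialgebraic, and bounded below.
Run Algorithm~\ref{alg} with $c_1\ge\beta$, $c_2\ge\sigma$, and $0<\lambda<1$.
For BPDCAe, suppose also that $G$ is convex and that $F_1,F_2$ are convex polynomials of degree at most four with $H-F_1$ convex, as in~\eqref{eq:new-dc}.
Put $\mathcal{L}=\{\bz\mid\Psi(\bz)\le\Psi(\bz^0)\}$, and assume one of the following.
\begin{enumerate}
\item[\rm(a)] $\mathcal{L}$ is bounded.
\item[\rm(b)] $G(t\bh,\bx/t)=G(\bh,\bx)$ for all $\bh$, $\bx$, and $t>0$, and $\|\bh\|\|\bx\|$ is bounded on $\mathcal{L}$.
\end{enumerate}
Then $\sum_k\|\bz^{k+1}-\bz^k\|<\infty$, and the limit of $\{\bz^k\}$ is a stationary point of~\eqref{prob}.
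\end{theorem}
\begin{proof}
We use the descent estimates of~\cite{tfm22} and apply the finite-length argument of~\cite{abs13} to the relative steps
\begin{align*}
e_k:=\|\bd^k\|/R_k,\qquad\bd^k:=\bz^{k+1}-\bz^k,\qquad R_k:=1+\|\bz^k\|.
\end{align*}
The symbol $\lesssim$ hides positive factors independent of $k$.
For BPDCA, we may use the decomposition~\eqref{eq:new-dc}.
Each subproblem~\eqref{eq:sub} has a solution because its objective is proper, lower semicontinuous, and coercive.

\emph{Step 1: descent.}
For BPDCA, put $V_k=\Psi(\bz^k)$.
Comparing $\bz^{k+1}$ with $\bz^k$ in~\eqref{eq:sub} and using the convexity of $H-F$, we obtain
\begin{align*}
V_k-V_{k+1}\ge(1/\lambda-1)D_H(\bz^{k+1},\bz^k).
\end{align*}
For BPDCAe, put $V_k=\Psi(\bz^k)+\frac\rho\lambda D_H(\bz^{k-1},\bz^k)$.
The convexity of $H-F_1$, $F_1$, and $F_2$ gives
\begin{align*}
F(\bz^{k+1})\le F(\bz^k)+\langle\nabla F_1(\bw^k)-\nabla F_2(\bz^k),\bd^k\rangle+D_H(\bz^{k+1},\bw^k).
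\end{align*}
Since $G$ is convex, the optimality condition of~\eqref{eq:sub} gives
\begin{align*}
G(\bz^{k+1})\le{}&G(\bz^k)-\langle\nabla F_1(\bw^k)-\nabla F_2(\bz^k),\bd^k\rangle\\
&+\tfrac1\lambda\left(D_H(\bz^k,\bw^k)-D_H(\bz^k,\bz^{k+1})-D_H(\bz^{k+1},\bw^k)\right).
\end{align*}
Adding these inequalities and using~\eqref{eq:restart} yields $V_k-V_{k+1}\ge\frac{1-\rho}{\lambda}D_H(\bz^k,\bz^{k+1})$.

In both cases, $\bz^k\in\mathcal{L}$, and $V_k$ decreases to a finite limit $V_*$.
By~\eqref{eq:dist}, $\bd^k\to\bm{0}$, and hence $R_{k+1}/R_k\to1$.
Using~\eqref{eq:dist} again, we get
\begin{align}\label{eq:descent}
R_k^4e_k^2\lesssim V_k-V_{k+1},\qquad0\le V_k-\Psi(\bz^k)\lesssim R_k^4e_{k-1}^2\to0.
\end{align}

\emph{Step 2: subgradients.}
By the optimality condition of~\eqref{eq:sub}, the set $\partial\Psi(\bz^k)$ contains
\begin{align*}
\bm{\xi}^k:={}&\left(\nabla F_1(\bz^k)-\nabla F_1(\bw^{k-1})\right)-\left(\nabla F_2(\bz^k)-\nabla F_2(\bz^{k-1})\right)\\
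&-\tfrac1\lambda\left(\nabla H(\bz^k)-\nabla H(\bw^{k-1})\right).
\end{align*}
The Hessians of $F_1$, $F_2$, and $H$ grow at most quadratically.
Thus, for $k\ge2$,
\begin{align}\label{eq:subgrad}
\|\bm{\xi}^k\|\lesssim R_k^2\left(\|\bd^{k-1}\|+\|\bd^{k-2}\|\right)\lesssim R_k^3(e_{k-1}+e_{k-2}).
\end{align}

\emph{Step 3: rescaling.}
Define $\bm{T}_k(\bh,\bx)=(t_k\bh,\bx/t_k)$ as follows.
Set $t_k=1$ in case (a), and also when both blocks of $\bz^k$ have norm at most one.
Otherwise, choose $t_k>0$ so that $\bm{T}_k$ maps the longer block of $\bz^k$ to a unit vector.
The other block then has norm $\|\bh^k\|\|\bx^k\|$.
Hence $\{\bm{T}_k\bz^k\}$ is bounded, $\|\bm{T}_k^{-1}\|\le R_k$, and $\Psi\circ\bm{T}_k=\Psi$.
The last identity implies $\bm{T}_k^{-1}\bm{\xi}^k\in\partial\Psi(\bm{T}_k\bz^k)$.
Applying~\eqref{eq:KL} at $\bm{T}_k\bz^k$ with $v=V_*$, we obtain, for all large $k$,
\begin{align*}
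\max\{\Psi(\bz^k)-V_*,0\}^\tau\lesssim R_k\|\bm{\xi}^k\|.
\end{align*}
(The same weight appears in Malgrange's condition at infinity; see~\cite{kos00}.)
Since $1/2\le\tau<1$, it follows from~\eqref{eq:descent} and~\eqref{eq:subgrad} that, for all large $k$,
\begin{align}\label{eq:gap}
(V_k-V_*)^\tau\lesssim R_k\|\bm{\xi}^k\|+(V_k-\Psi(\bz^k))^{1/2}\lesssim R_k^4(e_{k-1}+e_{k-2}).
\end{align}

\emph{Step 4: finite length.}
If $V_k=V_*$ for some $k$, then $\{e_k\}$ is eventually zero by~\eqref{eq:descent}.
Otherwise, put $\varphi_k=(V_k-V_*)^{1-\tau}$.
Concavity gives
\begin{align*}
(1-\tau)(V_k-V_{k+1})\le(V_k-V_*)^\tau(\varphi_k-\varphi_{k+1}).
\end{align*}
When we insert~\eqref{eq:descent} and~\eqref{eq:gap}, the factors $R_k^4$ cancel.
Thus, there is $M'>0$ such that $e_k^2\le M'(e_{k-1}+e_{k-2})(\varphi_k-\varphi_{k+1})$ for all large $k$, and so
\begin{align*}
e_k\le\tfrac14(e_{k-1}+e_{k-2})+M'(\varphi_k-\varphi_{k+1}).
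\end{align*}
Summation shows that $\sum_ke_k<\infty$.
Since $R_{k+1}\le(1+e_k)R_k$, the sequence $\{R_k\}$ is bounded.
Therefore $\sum_k\|\bd^k\|<\infty$, and $\bz^k$ and $\bw^k$ converge to a common limit $\bz^*$.

Comparing $\bz^{k+1}$ with $\bz^*$ in~\eqref{eq:sub} gives $\limsup_kG(\bz^k)\le G(\bz^*)$.
By lower semicontinuity, $\Psi(\bz^k)\to\Psi(\bz^*)$.
Since $\bm{\xi}^k\to\bm{0}$, we conclude that $\bm{0}\in\partial\Psi(\bz^*)$.
\end{proof}

\begin{remark}
Suppose that $\dom G$ lies in a product of two closed cones on which $\cA(\bh,\bx)\ne\bm{0}$ for all nonzero $\bh$ and $\bx$.
By compactness, $\|\cA(\bh,\bx)\|\ge\mu\|\bh\|\|\bx\|$ there for some $\mu>0$, so $\|\bh\|\|\bx\|$ is bounded on $\mathcal{L}$.
For injective $\tilde{\bm{B}}$ and $\tilde{\bm{A}}$, this holds when the filter and the signal are constrained to be nonnegative.
It also holds when they are zero-padded so that their convolution is a product of polynomials.
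In these models, case {\rm(b)} covers BPDCA with no penalty, with $\ell_0$ penalties or constraints, and with the $\ell_1/\ell_2$ penalty of~\cite{krishnan11} (defined as zero at the origin).
\end{remark}

\begin{remark}
An assumption such as {\rm(a)} or {\rm(b)} is needed.
Let $G=\theta\|\bh\|_1$ with $\theta>0$, with or without nonnegativity constraints.
At a stationary point, $\langle\nabla F(\bz),\bz'-\bz\rangle+G(\bz')-G(\bz)\ge0$ for all $\bz'$.
For $\bz'=(\bm{0},2\bx)$, the first term vanishes by the invariance of $F$.
Hence $\bh=\bm{0}$ and $\Psi(\bz)=\frac12\|\by\|^2$.
A run with $\Psi(\bz^0)<\frac12\|\by\|^2$ therefore cannot converge to a stationary point.
In particular,~\cite[Corollary 2]{tti23} should be read with the level-boundedness assumed in~\cite{tfm22}.
\end{remark}

We next prove a converse for every instance of $F$.
Worst-case examples for the step sizes of Euclidean splitting methods appear in~\cite{tp20}.

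\begin{theorem}\label{thm:cycle}
Let $c_1,c_2,\lambda>0$ satisfy $\lambda\beta>c_1$ or $\lambda\sigma>c_2$.
Then there are a coercive quartic polynomial $G$ and an initial point for which BPDCA alternates between two non-stationary points.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:exact}, $\Phi:=H/\lambda-F$ is not convex, so its gradient is not monotone.
Choose $\bz^0$ and $\bz^1$ such that $\bd=\bz^1-\bz^0$ and $\bp=\nabla\Phi(\bz^0)-\nabla\Phi(\bz^1)$ satisfy $\langle\bp,\bd\rangle>0$.
The matrix
\begin{align*}
\bm{M}=\bm{I}-\frac{\bd\bd^{\Ts}}{\|\bd\|^2}+\frac{\bp\bp^{\Ts}}{\langle\bp,\bd\rangle}
\end{align*}
is positive definite, and $\bm{M}\bd=\bp$.
Define
\begin{align*}
Q(\bz)&=\langle\nabla\Phi(\bz^1),\bz\rangle+\tfrac12\langle\bz-\bz^0,\bm{M}(\bz-\bz^0)\rangle,\\
W(\bz)&=\tfrac{c_1}{\lambda}\|\bz-\bz^0\|^2\|\bz-\bz^1\|^2,
\end{align*}
and $G=Q+W-H/\lambda$.
The leading term of $G$ is $\frac{3c_1}{4\lambda}\|\bz\|^4$, so $G$ is coercive.
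Also, $\nabla Q(\bz^0)=\nabla\Phi(\bz^1)$ and $\nabla Q(\bz^1)=\nabla\Phi(\bz^0)$.

For $i\in\{0,1\}$, the BPDCA step from $\bz^i$ minimizes $Q-\langle\nabla\Phi(\bz^i),\cdot\rangle+W$.
The sum of the first two terms has the unique minimizer $\bz^{1-i}$, and the nonnegative function $W$ vanishes there.
Hence the next iterate is $\bz^{1-i}$.
Finally, $\Psi=Q+W-\Phi$ gives $\nabla\Psi(\bz^1)=-\nabla\Psi(\bz^0)=\bp\ne\bm{0}$.
\end{proof}

Rescaling the kernel in Theorems~\ref{thm:convergence} and~\ref{thm:cycle} gives the threshold stated in Section~1.

\begin{corollary}
Fix $\bm{A}$, $\bm{B}$, and $\by$, and use the kernel $H_{1,1}$.
If $\lambda L^*<1$, then BPDCA converges to a stationary point for every proper, lower semicontinuous, coercive, semialgebraic $G$ and every $\bz^0\in\dom G$.
If $\lambda L^*>1$, this assertion is false.
\end{corollary}

\section{Application to Image Deblurring}
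The comparisons in this section follow from proved bounds; we report no numerical experiments.

\subsection{Comparison of the Constants}
The constant $\sigma$ is a largest singular value.
In contrast, $\beta$ is hard to compute in general.
Indeed, if $\bm{A}=\bm{B}$ and its nonzero rows are two copies of a real matrix $\bm{M}$ placed at opposite frequencies, then $\beta=2\|\bm{M}\|_{2\to4}^4$.
Computing this norm is NP-hard~\cite{barak12}.
The following spectral bound can be used for $c_1$ in all cases, and it is exact in the usual deblurring model.

\begin{proposition}\label{prop:explicit}
Let
\begin{align*}
\bar\beta:=\min\Big\{\Big\|\re\sum_j\|\bm{b}_j\|^2\bm{a}_j\bm{a}_j^{\Hs}\Big\|,\ \Big\|\re\sum_j\|\bm{a}_j\|^2\bm{b}_j\bm{b}_j^{\Hs}\Big\|\Big\}.
\end{align*}
Then $\beta\le\bar\beta\le\min\{d_1,d_2\}\beta$.
Suppose further that $\tilde{\bm{B}}$ pads a filter of $d_1$ pixels with zeros and that $\tilde{\bm{A}}$ has orthonormal columns.
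Then
\begin{align*}
\bar\beta\le\frac{d_1}{m},\quad
\sigma\le\sqrt{\frac{d_1}{m}}\,\|\by\|,\quad
\hat L\le\max\left\{\frac32,\|\by\|_\infty^2\right\},\quad
L_0\ge d_2+\frac{3d_1^2+3d_2^2+d_1d_2}{m}.
\end{align*}
If the range of $\tilde{\bm{A}}$ also contains the constant images, then $\beta=\bar\beta=d_1/m$.
\end{proposition}
\begin{proof}
Let $\bm{e}_1,\ldots,\bm{e}_{d_1}$ be the standard basis of $\R^{d_1}$.
For unit vectors $\bh$ and $\bx$,
\begin{align*}
\|\cA(\bh,\bx)\|^2\le\sum_j\|\bm{b}_j\|^2|\bm{a}_j^{\Hs}\bx|^2=\sum_{i=1}^{d_1}\|\cA(\bm{e}_i,\bx)\|^2\le d_1\beta.
\end{align*}
Maximizing, and then exchanging the blocks, proves the first claim.

Under the further assumptions, $\bm{A}^{\Hs}\bm{A}$ and $\bm{B}^{\Hs}\bm{B}$ are identity matrices, $\|\bm{b}_j\|^2=d_1/m$, and $\sum_j\|\bm{a}_j\|^2=d_2$.
This gives the bound on $\bar\beta$, and the bound on $\sigma$ follows from $\sigma\le\sqrt\beta\|\by\|$.
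Theorem~\ref{thm:original} applies with $\nu\le1$ and $\kappa\le\max\{1,\|\by\|_\infty^2\}$.
For $L_0$, use $\sum_j\|\bm{a}_j\|^4\ge d_2^2/m$ in~\eqref{eq:L0}.
Finally, if $\bh$ and $\tilde{\bm{A}}\bx$ are constant unit vectors, then the zero-frequency entry of $\cA(\bh,\bx)$ has modulus $\sqrt{d_1/m}$.
\end{proof}

In the last case, the maximizing filter can be taken nonnegative.
The necessity proof of Theorem~\ref{thm:exact} then evaluates Hessians only in the nonnegative orthant.
By continuity, the constants remain optimal if convexity is required only on the positive orthant, which is the domain used in~\cite{tti23}.

The experiments in~\cite{tti23} have $d_1=2304$, $d_2=65536$, and $m=262144$.
Assume an orthonormal wavelet basis and observed pixel values in $[0,1]$, so that $\|\by\|=\|\tilde{\by}\|/\sqrt m\le1$.
Proposition~\ref{prop:explicit} gives $\beta\le9/1024$ and the values in Table~\ref{tab}.

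\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Result & Constant for $H_{1,1}$ & Gain in step size\\
\hline
\cite[Theorem 1]{tti23} & $L_0>115324$ & $1$\\
Theorem~\ref{thm:original} & $\hat L\le3/2$ & $>7.6\times10^4$\\
Theorem~\ref{thm:exact} & $L^*\le3/32$ & $>1.2\times10^6$\\
\hline
\end{tabular}
\caption{Constants for a $512\times512$ image and a $48\times48$ filter.}\label{tab}
\end{table}

\subsection{Comparison of the Progress per Iteration}
The gain is reflected in the actual decrease of the objective, as the following two-sided estimate for the unregularized problem shows.

\begin{proposition}\label{prop:progress}
Let $G=0$, and let $\bz^+$ be the BPDCA step from $\bz$ with $c_1\ge\beta$, $c_2\ge\sigma$, and $0<\lambda\le1$.
Put $c=c_1\|\bz\|^2+c_2$ and $\bm{r}(\bz)=\cA(\bz)-\by$.
Then
\begin{gather}
\frac{\lambda}{8c}\|\nabla F(\bz)\|^2\le F(\bz)-F(\bz^+)\le\frac{4\lambda}{c}\|\nabla F(\bz)\|^2,\label{eq:progress}\\
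\|\bm{r}(\bz^+)\|\ge\left(1-\sqrt2\,\lambda\beta/c_1\right)\|\bm{r}(\bz)\|.\label{eq:residual}
\end{gather}
\end{proposition}
\begin{proof}
Put $\bp=\nabla F(\bz)$, $\bd=\bz^+-\bz$, and $s=(\|\bz\|^2+\|\bz^+\|^2)/2$.
From $\nabla H(\bz^+)-\nabla H(\bz)=-\lambda\bp$ and~\eqref{eq:dist},
\begin{align}\label{eq:step}
-\lambda\langle\bp,\bd\rangle=D_H(\bz^+,\bz)+D_H(\bz,\bz^+)\ge(c_1s+c_2)\|\bd\|^2.
\end{align}
Hence $\|\bd\|\le\lambda\|\bp\|/(c_1s+c_2)\le2\lambda\|\bp\|/c$.
The convexity of $H+F$ and~\eqref{eq:step} give
\begin{align*}
F(\bz)-F(\bz^+)\le-\langle\bp,\bd\rangle+D_H(\bz^+,\bz)\le2\|\bp\|\|\bd\|,
\end{align*}
which proves the upper bound in~\eqref{eq:progress}.

The derivative $\bm{J}(\bz)\bw=\cA(\bu,\bx)+\cA(\bh,\bv)$ satisfies $\|\bm{J}(\bz)\bw\|\le\sqrt\beta\|\bz\|\|\bw\|$ and $|\langle\by,\bm{J}(\bz)\bw\rangle|\le\sigma\|\bz\|\|\bw\|$.
Since $\langle\bp,\bw\rangle=\langle\bm{r}(\bz),\bm{J}(\bz)\bw\rangle$, we have
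\begin{align*}
\|\bp\|\le\sqrt\beta\|\bz\|\|\bm{r}(\bz)\|,\qquad\|\bp\|\le\left(\tfrac\beta2\|\bz\|^2+\sigma\right)\|\bz\|\le c\|\bz\|.
\end{align*}
Thus $\bd'=-\lambda\bp/(4c)$ has norm at most $\|\bz\|/4$, and~\eqref{eq:dist} gives $D_H(\bz+\bd',\bz)\le(\frac12+\frac{81}{64})c\|\bd'\|^2\le2c\|\bd'\|^2$.
By the convexity of $H-F$ and the minimality of $\bz^+$,
\begin{align*}
F(\bz^+)-F(\bz)\le\langle\bp,\bd'\rangle+\frac{2c}{\lambda}\|\bd'\|^2=-\frac{\lambda}{8c}\|\bp\|^2.
\end{align*}
Finally, $\bm{r}(\bz^+)-\bm{r}(\bz)=\bm{J}((\bz+\bz^+)/2)\bd$ because $\cA$ is quadratic in $\bz$.
Therefore,
\begin{align*}
\|\bm{r}(\bz^+)-\bm{r}(\bz)\|\le\sqrt{\beta s}\,\frac{\lambda\sqrt{2\beta s}\,\|\bm{r}(\bz)\|}{c_1s+c_2}\le\frac{\sqrt2\,\lambda\beta}{c_1}\|\bm{r}(\bz)\|,
\end{align*}
which proves~\eqref{eq:residual}.
\end{proof}

Consider the setting of Table~\ref{tab} with $G=0$.
By~\eqref{eq:residual}, BPDCA with the kernel $H_{1,1}$ and a step size at most $1/L_0$ needs at least $L_0/(2\sqrt2\beta)>4.6\times10^6$ iterations to halve a nonzero residual, from every initial point.
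By~\eqref{eq:progress}, replacing $L_0$ by $L^*$ multiplies the one-step decrease of $F$ by at least $L_0/(32L^*)>3.8\times10^4$ at every non-stationary point.
The cost of an iteration is unchanged.

\section{Conclusion}
We determined the smallest $L$-smad constant of blind deconvolution over all DC decompositions and showed that it gives the step-size threshold of BPDCA for general regularizers.
No radial kernel improves on $H_{\beta,\sigma}$ by more than a factor of three.
For the decomposition of~\cite{tti23}, we obtained the constant up to a sharp factor $3/2$.
The convergence guarantee extends to scale-invariant objectives for which $\|\bh\|\|\bx\|$ is bounded on the initial level set.

Some questions remain.
The regularizer in Theorem~\ref{thm:cycle} need not be convex, so longer steps may be possible for a particular convex $G$.
Our lower bounds do not apply to non-radial kernels or to kernels that change with the iterate, such as those in~\cite{mo26}.
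We have also not determined the Kurdyka--\L ojasiewicz exponent of~\eqref{prob}, a question raised in~\cite{tti23}.

\end{document}
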